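# Sort and Clip: Exact Solutions of Random Metric Nearness Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for the metric nearness problem are often tested on independent random weights. We ask what the solution of such an instance is, and we find that it has a closed form. On the complete graph, with high probability, the nearest metric in $\ell_2$ is obtained *exactly* by clipping every weight to an interval $[a,2a]$, where $a$ solves one scalar equation. For a nondegenerate integrable weight $W$, this holds if and only if $\Pr(|W|>t)=o(t^{-2})$. We also determine the probability of failure at the critical tail.

On the random graph $G(n,p)$, the solution goes through an infinite sequence of phases. When $np=n^\beta$ with $1/k<\beta<1/(k-1)$ and $W$ has all moments, it is exactly a clipping to $[a,ka]$, except on a vanishing fraction of the edges. These results explain why Project and Forget ends up remembering only triangles, and they give the statistical dimension of the metric cone.

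## 1 Introduction

Given dissimilarities on the edges of a graph, the metric nearness problem asks for the closest vector that satisfies all metric inequalities (Brickell et al., 2008). There are cubically many triangle inequalities on the complete graph, and a general graph can have exponentially many cycle inequalities. Sonthalia and Gilbert (2022) designed Project and Forget for such problems and tested it on three families of independent random weights. Their oracle can return cycles of any length. They were surprised to find that the constraints remembered at the end were usually all triangles. This raises a question about the instances themselves: *what is the nearest metric to random weights, and which cycles hold it in place?*

One way to approach the question is numerical. Triangle fixing (Brickell et al., 2008), Project and Forget, and the two-stage method of Li et al. (2023) all converge to the solution. They do not describe it.

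A second approach is to study random weights under simpler notions of repair. Gilbert and Jain (2017) compute the proportion of broken triangles for uniform and exponential weights. If weights may only decrease, the nearest metric is the shortest path metric, whose random behavior is well understood (Janson, 1999). Neither analysis applies to a projection that moves weights in both directions.

A third approach is to study typical metrics. Kozma et al. (2024) show that a uniformly random metric of diameter at most 2 lies close to the cube $[1,2]^{\binom n2}$. This is the closest precedent for our answer. Their description is necessarily approximate, since they also show that the random metric lies outside the cube with high probability.

Finally, the dual of our problem resembles a fractional decomposition of a graph. Joos and Smith (2026), building on an algorithm of Mahabaduge and Simkin, find fractional clique decompositions of random graphs at the optimal exponent of $p$. Tran (2026) reaches the optimal order of $p$. We share their strategy of correcting an almost exact weighting and, like Tran, we use a Gram matrix to do so. Their theorems concern cliques and unit demands. We need long cycles and random demands that depend on all the data and can be arbitrarily small or heavy tailed. Our Gram matrix is also singular.

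In this paper, we answer the question exactly. Our contributions are the following.

1. On the complete graph, we prove that the nearest metric is a clipping of the weights, so that it can be found by sorting. We give a necessary and sufficient tail condition, and we find the sharp size at which a single outlier destroys the formula (Theorem 1).
2. On $G(n,p)$ with $np=n^\beta$, we describe the exact solution for every $\beta\in(0,1]$ other than $1/2,1/3,\dots$. The ratio of its largest to its smallest coordinate is exactly the integer $\lceil 1/\beta\rceil$ when $\beta<1$ (Theorem 2).
3. We construct the dual variables by decomposing random demands into cycles of any fixed length (Theorem 3).
4. We identify the tight constraints, solve the three benchmark families of Sonthalia and Gilbert for large $n$, and show that the metric cone has statistical dimension about $0.068\binom n2$ (Section 5).

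## 2 Preliminaries

### 2.1 Metric Nearness

Let $G$ be a graph with vertex set $[n]$, edge set $E$, and $m=|E|$ edges.

**Definition 1.** A *cycle constraint* is a pair $T=(e,P)$, where $e\in E$ and $P$ is a path in $G-e$ joining the ends of $e$. It requires $x_e\le\sum_{f\in P}x_f$, and it is *tight* at $x$ if equality holds. The cone $\mathrm{MET}(G)$ consists of the $x\in\mathbb R_+^E$ that satisfy all cycle constraints. We write $\Pi_G(w)$ for the Euclidean projection of $w$ onto $\mathrm{MET}(G)$.

The weights $w_e$ will be independent copies of a fixed real random variable $W$, independent of $G$. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$.

### 2.2 Clipping

Fix an integer $k\ge2$ and let

$$\mathrm{clip}_{k,a}(t)=\min(\max(t,a),ka),\qquad \Psi(a)=\frac1m\sum_{e\in E}\big[(a-w_e)_+-k(w_e-ka)_+\big].$$

For $a>0$, the number $2m\Psi(a)$ is the derivative of $\|w-\mathrm{clip}_{k,a}(w)\|^2$ with respect to $a$.

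**Definition 2.** The variable $W$ is *$k$-admissible* if $\mathbb E|W|<\infty$ and there is $\alpha>0$ such that $L=(\alpha-W)_+$ and $H=(W-k\alpha)_+$ satisfy $\mathbb EL=k\,\mathbb EH>0$. We write $\lambda=\mathbb EL$ and $\eta=\mathbb EH$.

**Remark 1.** The level $\alpha$ is unique. By the intermediate value theorem, an integrable $W$ fails to be admissible in only two cases. Either it is already supported in an interval $[a,ka]$, or it is so negative that $\mathbb EW_-\ge k\,\mathbb EW_+$.

**Lemma 1.** *Let $W$ be $k$-admissible and $m\ge n$. There is a constant $C$ such that w.h.p. $|a-\alpha|\le C|\Psi(a)|+o(1)$ for all $a\in\mathbb R$. If $\mathbb E|W|^{3/2}<\infty$, the $o(1)$ term is $O(n^{-1/4})$.*

*Proof.* W.h.p. a constant fraction of the weights lie below $\alpha$ and a constant fraction lie above $k\alpha$. Hence the slope of $\Psi$ is everywhere at least a positive constant. Also, $\Psi(\alpha)$ is an average of independent centered variables, so it tends to zero in probability. The inequality of von Bahr and Esseen (1965) gives $\mathbb E|\Psi(\alpha)|^{3/2}=O(m^{-1/2})$, and Markov's inequality gives the rate. ∎

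### 2.3 Dual Variables

**Definition 3.** A *demand pair* consists of $h,\ell\in\mathbb R_+^E$ with disjoint supports. Let $\rho=h+\ell$. An edge is *high* if $h_e>0$ and *low* if $\ell_e>0$. Let $\mathcal T$ be the set of cycle constraints $(e,P)$ in which $e$ is high and $P$ consists of $k$ low edges. The *load* of $z\in\mathbb R^{\mathcal T}$ on an edge $g$ is $(Bz)_g=\sum_{T\ni g}z_T$. A *routing* is a vector $z\ge0$ with $Bz=\rho$.

A routing satisfies $h-\ell=\sum_T z_T(\mathbf 1_e-\mathbf 1_P)$. Let $\sigma$ equal $k$ on high edges, $-1$ on low edges, and $0$ elsewhere. Then

$$\langle\sigma,Bz\rangle=0\quad\text{for every }z. \tag{2.1}$$

So a routing can exist only if the pair is *balanced*, that is, $\sum_e\ell_e=k\sum_eh_e$.

**Lemma 2.** *A point $y\in\mathrm{MET}(G)$ with positive coordinates equals $\Pi_G(w)$ if and only if $w-y$ is a nonnegative combination of the vectors $\mathbf 1_e-\mathbf 1_P$ of constraints tight at $y$. In particular, for $k=2$ and $a>0$, we have $\Pi_G(w)=\mathrm{clip}_{2,a}(w)$ if and only if the pair $h=(w-2a)_+$, $\ell=(a-w)_+$ has a routing.*

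*Proof.* The first claim is the KKT condition. For the second, $y=\mathrm{clip}_{2,a}(w)$ is feasible and $w-y=h-\ell$. In a tight constraint, $y_e=2a$ and $P$ consists of two edges of value $a$. Each edge therefore occurs in tight constraints with only one sign, so the required combinations are exactly the routings. ∎

## 3 Sort and Clip: Complete Graphs

### 3.1 Algorithm

Let $G=K_n$ and $k=2$. The function $\Psi$ is continuous, nondecreasing and piecewise linear, so the following procedure takes $O(n^2\log n)$ operations.

> **Algorithm 1** (Sort and Clip).
> 1. Sort the breakpoints $w_e$ and $w_e/2$ of $\Psi$.
> 2. Scan them to find the smallest root $\hat a$ of $\Psi$.
> 3. Return $y=\mathrm{clip}_{2,\hat a}(w)$.

### 3.2 Exactness Analysis

Let $L'$ be a copy of $L$ that is independent of $W$, and define the positive constants

$$\kappa_+=\min\{\mathbb EH,\ \mathbb E\min(L,L')\},\qquad \kappa_-=2\,\mathbb E\min(H,L').$$

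**Theorem 1.** *Let $W$ be 2-admissible and let $y$ be the output of Algorithm 1.*

1. *We have $\Pi_{K_n}(w)=y$ w.h.p. if and only if $t^2\Pr(|W|>t)\to0$ as $t\to\infty$.*
2. *Suppose that $\sup_{t>0} t^2\Pr(|W|>t)<\infty$, and fix $s\in(0,1)$. W.h.p. both of the following hold. If every weight lies in $(1-s)n\,[-\kappa_-,\kappa_+]$, then $\Pi_{K_n}(w)=y$. If some weight lies outside $(1+s)n\,[-\kappa_-,\kappa_+]$, then $\Pi_{K_n}(w)\ne y$.*

In particular, finite variance suffices. At the critical tail, we obtain a limit law.

**Corollary 1.** *If $W$ is 2-admissible, $t^2\Pr(W>t)\to\theta_+$ and $t^2\Pr(W<-t)\to\theta_-$, with $\theta_\pm<\infty$, then*

$$\Pr\big(\Pi_{K_n}(w)=y\big)\to\exp\Big(-\frac{\theta_+}{2\kappa_+^2}-\frac{\theta_-}{2\kappa_-^2}\Big).$$

**Remark 2.** The two terms in $\kappa_+$ are different obstructions. A large weight on $uv$ can exhaust the low edges at $u$, or it can exhaust the low paths of length two from $u$ to $v$. For the Pareto law $\Pr(W>t)=t^{-2}$, $t\ge1$, we have $\alpha=2$ and the two terms are $1/4$ and $7/24$. Clipping is then exact with limiting probability $e^{-8}$.

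## 4 Sort and Clip: Random Graphs

Now let $G=G(n,p)$, $d=np$ and $D=d^k/n$. Two vertices are joined by about $D$ paths of length $k$. We fix $\varepsilon>0$ and assume

$$d^k\ge n^{1+\varepsilon},\qquad\text{and, if }k\ge3,\qquad d^{k-1}\le n^{1-\varepsilon}. \tag{4.1}$$

For $p$ bounded away from 1, the diameter of $G$ is then $k$ w.h.p. (Bollobás, 1981).

### 4.1 The Reduced Problem

Call a cycle *short* if it has at most $k$ edges, and let $F$ be the set of edges on short cycles. Call two edges related if they lie on a common short cycle. The classes of the equivalence relation on $F$ that this generates are the *clusters*. When $k=2$, the set $F$ is empty. Consider the following problem in the variables $x$ and $a$:

$$\begin{array}{ll}\text{minimize}&\frac12\|x-w\|^2\\ \text{subject to}& a\le x_e\le ka\quad\text{for all }e\in E,\\ &x_e\le\sum_{f\in P}x_f\quad\text{for all }(e,P)\text{ with }|P|<k.\end{array} \tag{4.2}$$

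Every feasible $x$ lies in $\mathrm{MET}(G)$. For fixed $a$, the problem splits into one problem per cluster and a clipping of all other edges.

### 4.2 Exactness Analysis

**Theorem 2.** *Assume (4.1), and let $W$ be $k$-admissible with all moments finite. There is $c>0$ such that w.h.p. $x^*=\Pi_G(w)$ solves (4.2) for some level $\hat a$, and:*

1. *$\min_ex^*_e=\hat a$, $\max_ex_e^*=k\hat a$, and $|\hat a-\alpha|\le n^{-c}$;*
2. *$x_e^*=\mathrm{clip}_{k,\hat a}(w_e)$ for every $e\notin F$;*
3. *$|F|\le n^{-c}m$, and every cluster has $O(1)$ edges.*

Both theorems rest on the next result. In it, $(H,L)$ may be any pair of nonnegative variables with all moments finite and $\lambda=k\eta>0$, where $\lambda=\mathbb EL$ and $\eta=\mathbb EH$. Let $(H_e,L_e)$ be independent copies, independent of $G$. Fix $\gamma>0$ and a sequence $\omega=n^{o(1)}$. Call a demand pair *close* if $\rho_e\le\omega$ for all $e\in E$ and

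$$|h_e-H_e|+|\ell_e-L_e|\le n^{-\gamma}\quad\text{for all }e\in E\setminus F.$$

For such a pair, define

$$z^0_T=\frac1{D\lambda^k}\prod_{g\in T}\rho_g\qquad(T\in\mathcal T).$$

**Theorem 3.** *Assume (4.1). There are $c,C_0>0$, depending only on $k,\varepsilon,\gamma$, such that w.h.p. the following hold for all close demand pairs simultaneously.*

1. *$|Bz^0-\rho|\le n^{-c}\rho$ coordinatewise.*
2. *If $|b|\le\rho$ and $\langle\sigma,b\rangle=0$, then $b=B\zeta$ for some $\zeta$ with $|\zeta|\le C_0z^0$.*
3. *If the pair is balanced, it has a routing.*

The proofs are in Section 7. We prove Theorem 3 in Subsections 7.1 and 7.2, Theorem 2 in Subsection 7.3, and Theorem 1 in Subsections 7.4 and 7.5. The corollaries are proved in Subsection 7.6.

## 5 Applications

### 5.1 Benchmark Instances

Theorem 1 covers all three data types of Sonthalia and Gilbert (2022).

- Type I has Gaussian weights. For the standard normal law, $\alpha\approx0.1768$.
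- Type II has weight 1 with probability $0.8$ and weight 0 otherwise. Here $\alpha=8/17$, so w.h.p. the solution takes exactly two values, which tend to $8/17$ and $16/17$.
- Type III has weights $\lceil1000\,uv^2\rceil$ with $u$ uniform and $v$ normal. This law is nonnegative, unbounded and has finite variance, so the theorem applies.

Large instances of these types can thus be solved w.h.p. without examining any triangle inequality.

### 5.2 Active Constraints

**Corollary 2.** *Assume the hypotheses of Theorem 2, or let $p=1$, $k=2$ and $W$ be 2-admissible with $t^2\Pr(|W|>t)\to0$. W.h.p. no cycle constraint with more than $k+1$ edges is tight at $\Pi_G(w)$. There are $\Theta(d^{k+1})$ tight constraints with exactly $k+1$ edges, and every optimal dual vector is positive on $\Omega(m)$ of them.*

Sonthalia and Gilbert show that Project and Forget permanently discards every constraint that is not tight at the optimum after finitely many iterations. On $K_n$ it therefore ends up remembering only triangles, as they observed. On a sparse random graph it must instead remember cycles whose length is the diameter plus one.

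### 5.3 Statistical Dimension

The statistical dimension $\mathrm{sdim}(\mathcal C)$ of a cone $\mathcal C$ is the expected squared norm of the projection onto $\mathcal C$ of a standard Gaussian vector (Amelunxen et al., 2014). Let $\Phi$ be the normal distribution function, and let $\alpha_k$ be the level of Definition 2 for standard normal $W$.

**Corollary 3.** *Under (4.1), $\mathrm{sdim}(\mathrm{MET}(G))/m\to\Phi(k\alpha_k)-\Phi(\alpha_k)$ in probability. In particular,*

$$\mathrm{sdim}(\mathrm{MET}(K_n))\Big/\binom n2\to\Phi(2\alpha_2)-\Phi(\alpha_2)\approx0.068.$$

### 5.4 Other Norms

**Corollary 4.** *Let $k=2$ and $1<q<\infty$, and assume (4.1). Suppose that $W$ has all moments and that $\mathbb E(\alpha-W)_+^{q-1}=2\,\mathbb E(W-2\alpha)_+^{q-1}>0$ for some $\alpha>0$. W.h.p. the point of $\mathrm{MET}(G)$ nearest to $w$ in $\ell_q$ is $\mathrm{clip}_{2,\hat a}(w)$, where $\sum_e(\hat a-w_e)_+^{q-1}=2\sum_e(w_e-2\hat a)_+^{q-1}$.*

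## 6 Conclusion and Future Work

For independent weights, the effect of all the long cycle inequalities is captured by one scalar. This gives exact solutions against which solvers can be checked. It also suggests that these instances are a narrow test of a general solver.

Our results are asymptotic, and we have not determined how large $n$ must be in practice. We also leave open the critical windows $d^k=n^{1+o(1)}$, in which the solution passes from one phase to the next. A further direction is to replace identically distributed weights by a planted metric plus noise.

## 7 Proofs

In Subsections 7.1 and 7.2, a quantity is called *small* if w.h.p. it is at most $n^{-c}$ for some $c=c(k,\varepsilon,\gamma)>0$. The bound must be uniform over all vertices, edges and close pairs involved. Multiplying by $n^{o(1)}$ preserves smallness. Matrix norms are spectral norms, and $J=\mathbf 1\mathbf 1^{\mathsf T}/n$.

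### 7.1 Estimates for Random Graphs

We count subgraphs as follows. Suppose that we add to a graph $\Gamma$ either a path with both ends in $\Gamma$ or a cycle that shares an edge with $\Gamma$. The new edges split into *ears*, which are paths with old ends, new edges and new inner vertices. An ear with $t$ edges multiplies $n^{v(\Gamma)}p^{e(\Gamma)}$ by $d^t/n$. This factor equals $D\ge n^\varepsilon$ if $t=k$. If $t<k$, it is at most 1, and it is at most $n^{-\varepsilon}$ when $k\ge3$.

**Lemma 3.** *Under (4.1), w.h.p.:*

1. *every cluster has $O(1)$ edges;*
2. *every vertex meets $O(dn^{-\varepsilon})$ edges of $F$;*
3. *for every $uv\in E$, at most $Dn^{-\varepsilon/2}$ paths of length $k$ from $u$ to $v$ contain an edge of $F$.*

*Proof.* We may assume $k\ge3$. Fix an integer $r>2/\varepsilon$. Inside a cluster with more than $kr$ edges, we can start from one edge and add $r$ short cycles in turn, each sharing an edge with the current graph and adding an ear. The expected number of such subgraphs is $O(n^{2-r\varepsilon})=o(1)$. This proves part 1.

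Similarly, given sufficiently many paths of length less than $k$ between two vertices, we can choose $r$ of them in turn so that each adds an ear. The same count shows that w.h.p.

$$\text{any two vertices are joined by }O(1)\text{ paths of length less than }k. \tag{7.1}$$

For the other parts, we use the disjointness bound of Erdős and Tetali (1990). If the expected number of members of a family of edge sets that occur in $G$ is $\mu$, then $j$ disjoint members occur with probability at most $\mu^j/j!$. For $j=\lceil6\mu+\log^2n\rceil$, this is smaller than every power of $n$.

The expected number of short cycles through a vertex is at most $kD$. By part 1, each short cycle shares an edge with $O(1)$ others. So every vertex lies on $O(D)$ short cycles. Since $D\le dn^{-\varepsilon}$, part 2 follows.

For part 3, fix $u,v$. A *witness* is an edge set $(P\cup Z)\setminus\{uv\}$ in $K_n$, where $P$ is a path of length $k$ from $u$ to $v$ and $Z$ is a short cycle sharing an edge with $P$. The cycle $Z$ adds an ear to the $(k+1)$-cycle $P+uv$. So $\mu=O(Dn^{-\varepsilon})$, and $G$ contains at most $O(Dn^{-\varepsilon}+\log^2n)$ disjoint witnesses.

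Now suppose $uv\in E$, and choose one witness in $G$ for each path counted in part 3. If an edge $g$ lies in the witness of $P$, then $P$ contains $g$ or an edge in the cluster of $g$. Every edge other than $uv$ has an end outside $\{u,v\}$, so by (7.1) it lies on $O(1)$ of the paths. Hence each edge lies in $O(1)$ chosen witnesses. A constant fraction of them can therefore be taken disjoint, which proves part 3. ∎

For each pair $g$ of vertices, let $X_g^*=p^{-1}\mathbf 1\{g\in E\}$ and $Y_g^i=X_g^*R_g^i$ for $1\le i\le k$. Here the vectors $(R_g^1,\dots,R_g^k)$ are independent of $G$ and are independent copies of a fixed nonnegative vector. Its coordinates have mean 1 and all moments finite.

**Lemma 4.** *Under (4.1), the following quantities are small.*

1. *$\big|n^{1-k}\sum_P\prod_{i=1}^kY^i_{P_i}-1\big|$, where $P$ ranges over the paths of length $k$ in $K_n$ from $u$ to $v\neq u$, and $P_i$ is the $i$th edge of $P$.*
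2. *For each $1\le j\le k$, the norm of the matrix indexed by ordered pairs of distinct vertices and given by*
$$\Delta(e,f)=\sqrt{X_e^*X_f^*}\;n^{1-k}\sum\Big(\prod_{1\le i\le k,\ i\ne j}Y^i_{v_iv_{i+1}}-1\Big).$$
*The sum is over distinct $v_0,\dots,v_k$ with $(v_0,v_1)=e$ and $(v_j,v_{j+1})=f$, where $v_{k+1}=v_0$.*
3. *$\|Y^1/n-J\|$ and $|n^{-1}\sum_uY^1_{uv}-1|$, where $Y^1$ is viewed as a symmetric matrix with zero diagonal.*

*Proof.* We start with part 2 and use the trace method, as is usual for graph matrices (Ahn et al., 2016). For fixed $q$, expand $\mathbb E\operatorname{tr}(\Delta\Delta^{\mathsf T})^q$. This is a sum over sequences of $(k+1)$-cycles $Z_1,\dots,Z_{2q}$, where $Z_i$ has two marked edges $e_i,e_{i+1}$ and $e_{2q+1}=e_1$. Call the other edges of $Z_i$ *inner*. Each summand has the form

$$n^{-2q(k-1)}\,\mathbb E\prod_{i=1}^{2q}X^*_{e_i}\Big(\prod_{g\text{ inner in }Z_i}Y_g-1\Big).$$

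A product of $t\ge1$ of our variables on the same pair has expectation $O(p^{1-t})$. So the expectation above is $O(p^{e(\Gamma)-2qk})$, where $\Gamma=\bigcup_iZ_i$. There are $O(1)$ patterns of coincidences among the vertices, and each contributes $O(n^{v(\Gamma)}p^{e(\Gamma)}D^{-2q})$.

Build $\Gamma$ from $e_1$ by adding the cycles in order. Call $Z_i$ *fresh* if it adds an ear of length $k$. A pattern with $\nu$ cycles that are not fresh contributes $O(n^2D^{-\nu})$.

By independence, the expectation vanishes unless every $Z_i$ has an inner edge that lies on another cycle. Let $Z_i$ be fresh, let $g$ be such an edge, and let $Z_{i'}$ be the first other cycle that contains $g$. Then $i'>i$, since $g$ is new at step $i$. If $g=e_{i'}$, then $g\in Z_{i'-1}$. This forces $i'=i+1$, which contradicts that $g$ is inner in $Z_i$. So $Z_{i'}$ has two old edges, $g$ and $e_{i'}$, and is not fresh.

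Different fresh cycles give different edges $g$, so there are at most $k\nu$ fresh cycles. Thus $\nu\ge2q/(k+1)$, and

$$\mathbb E\|\Delta\|^{2q}=O\big(n^2D^{-2q/(k+1)}\big).$$

For large $q$, Markov's inequality gives $\|\Delta\|\le n^{-\varepsilon/(k+2)}$ w.h.p.

For part 1, expand the $2q$th moment of $n^{1-k}\sum_P(\prod_i Y^i_{P_i}-1)$, and build $\Gamma$ from the two fixed vertices $u,v$. In a nonzero term, every fresh path shares an edge with a later path, which is then not fresh. As before, the moment is $O(D^{-2q/(k+1)})$. There are $n^{k-1}(1+O(1/n))$ paths, so Markov's inequality and a union bound give the claim.

For part 3, truncate $R^1_g$ at $n^{\varepsilon/10}$. W.h.p. this changes no entry, and it changes the means by $O(1/n)$. The entries of $Y^1/n$ are now at most $n^{\varepsilon/10}/d$, and their variances sum to $O(1/d)$ in each row. Since $d\ge D\ge n^\varepsilon$, the scalar and matrix Bernstein inequalities (Tropp, 2012) bound both quantities by $n^{-\varepsilon/3}$. ∎

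Taking $R^i_g=1$ shows that w.h.p. all degrees are $(1+o(1))d$ and every edge lies on $(1+o(1))D$ cycles of length $k+1$.

### 7.2 Proof of Theorem 3

The proof has four steps.

- Step 1. The vector $z^0$ has almost the right loads.
- Step 2. Its Gram matrix is close to an explicit matrix.
- Step 3. The spectrum of the Gram matrix lies near five numbers.
- Step 4. The inverse of the Gram matrix is bounded in the maximum norm.

Enlarging $\omega$, we may assume that all $H_e,L_e\le\omega$. Define

$$X_g^H=X_g^*H_g/\eta,\quad X_g^L=X_g^*L_g/\lambda,\quad \xi_g^H=h_g/(p\eta),\quad \xi_g^L=\ell_g/(p\lambda),$$

all equal to zero outside $E$. Let $E_+$ be the support of $\rho$. For $e\in E_+$, let $\tau(e)\in\{H,L\}$ be its type and put $\xi_e=\xi_e^{\tau(e)}$. Put $\pi_e=1$ for high edges and $\pi_e=k$ for low edges. Then

$$z_T^0=p\eta\,n^{1-k}\prod_{g\in T}\xi_g,\qquad \rho_e=p\eta\,\pi_e\xi_e. \tag{7.2}$$

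All values $p\xi^\tau_g$ and $pX^\tau_g$ are at most $n^{o(1)}$, and corresponding values differ by $O(n^{-\gamma})$ outside $F$.

**Step 1.** By (7.2), for $e=uv\in E_+$,

$$\frac{(Bz^0)_e}{\rho_e}=\frac1{\pi_e}\sum_\tau n^{1-k}\sum_P\prod_{i=1}^k\xi_{P_i}^{\tau_i}.$$

Here $P$ ranges over the paths of length $k$ from $u$ to $v$. The sequence $\tau$ ranges over the $\pi_e$ assignments of types that give $P+e$ exactly one high edge.

Replace $\xi$ by $X$. Each of the $O(D)$ paths of $G$ that avoid $F$ changes the sum by at most $n^{-\gamma+o(1)}/D$. Each of the at most $Dn^{-\varepsilon/2}$ other paths of $G$ changes it by at most $n^{o(1)}/D$. The total change is small, so part 1 of Lemma 4 proves part 1 of the theorem.

**Step 2.** On $\mathbb R^{E_+}$, define

$$S=\operatorname{diag}(\rho)^{-1/2}B\operatorname{diag}(z^0)B^{\mathsf T}\operatorname{diag}(\rho)^{-1/2}.$$

By Step 1, $|S(e,e)-1|$ is small. For $e\ne f$,

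$$S(e,f)=\sqrt{\frac{\xi_e\xi_f}{\pi_e\pi_f}}\;n^{1-k}\sum_Z\sum_\tau\prod_{g\in Z\setminus\{e,f\}}\xi_g^{\tau_g}. \tag{7.3}$$

Here $Z$ ranges over the $(k+1)$-cycles of $K_n$ through $e$ and $f$, and $\tau$ over the types of the other edges that give $Z$ exactly one high edge. We make three changes to the entries (7.3), each of small norm.

First, replace $\xi$ by $X$ inside the product. As in Step 1, the absolute changes in any row sum to at most $n^{o(1)}(n^{-\gamma}+n^{-\varepsilon/2})$. The change is symmetric, so this also bounds its norm.

Second, replace each product by 1. Fix an orientation of every edge, and split the sum according to the types and the position and orientation of $f$ on $Z$. The change is then a sum of $O(1)$ submatrices of matrices $\Delta$ from Lemma 4, each multiplied on both sides by diagonal matrices with entries $\sqrt{p\xi_e/\pi_e}\le n^{o(1)}$. Its norm is small.

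The number of choices of $\tau$ is $0$, $1$ or $k-1$ when two, one or none of $e,f$ are high. The number of cycles $Z$ is $n^{k-2}(1+O(1/n))$ if $e,f$ share a vertex, and $2(k-2)n^{k-3}(1+O(1/n))$ otherwise. So the entry has become

$$\sqrt{\xi_e\xi_f}\;N_{\tau(e)\tau(f)}\Big(\frac{|e\cap f|}n+\frac{2(k-2)}{n^2}+O(n^{|e\cap f|-3})\Big),\qquad N=\begin{pmatrix}0&k^{-1/2}\\k^{-1/2}&1-1/k\end{pmatrix},$$

with rows and columns of $N$ in the order $H,L$.

Third, drop the error term and add the values of this same expression at $e=f$ to the diagonal. The absolute changes in any row sum to at most $n^{o(1)}p^{-1}(n^{-1}+dn^{-2})\le n^{o(1)}/d$, which is small.

Let $U$ be the $E_+\times([n]\times\{H,L\})$ matrix with entries $U(e,(v,\tau))=\mathbf 1\{v\in e\}\sqrt{\xi_e^\tau/n}$. We have shown that

$$\Big\|S-I-U\Big[\big(I+\tfrac{k-2}2J\big)\otimes N\Big]U^{\mathsf T}\Big\|\quad\text{is small.} \tag{7.4}$$

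**Step 3.** Since $h$ and $\ell$ have disjoint supports, $U^{\mathsf T}U$ is block diagonal. Its two blocks are $n^{-1}(\operatorname{diag}(\xi^\tau\mathbf 1)+\xi^\tau)$. By part 2 of Lemma 3, replacing $\xi$ by $X$ changes them by matrices with small absolute row sums. By part 3 of Lemma 4, $\|U^{\mathsf T}U-(I+J)\otimes I\|$ is therefore small. The same then holds for the difference of the square roots.

Write $U=O(U^{\mathsf T}U)^{1/2}$, where $O$ is an isometry. Since $(I+J)(I+\frac{k-2}2J)=I+(k-1)J$, the bound (7.4) shows that

$$\big\|S-I-O\,[(I+(k-1)J)\otimes N]\,O^{\mathsf T}\big\|\quad\text{is small.}$$

The eigenvalues of $N$ are $1$ and $-1/k$. Those of $I+(k-1)J$ are $1$ and a simple eigenvalue $k$. By Weyl's inequality, exactly one eigenvalue of $S$ is near $0$, and all the others are at a small distance from

$$\Lambda=\{1-1/k,\ 1,\ 2,\ k+1\}.$$

By (2.1), the exceptional eigenvalue is exactly $0$, with eigenvector $\operatorname{diag}(\rho)^{1/2}\sigma$.

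**Step 4.** Let $A=\operatorname{diag}(\rho)^{-1}B\operatorname{diag}(z^0)B^{\mathsf T}$. This matrix is similar to $S$ and is self-adjoint for the inner product with norm $\|\phi\|_\rho^2=\sum_e\rho_e\phi_e^2$. It preserves the space $\mathcal V=\{\phi:\sum_e\rho_e\sigma_e\phi_e=0\}$.

Let $r(x)=\prod_{\mu\in\Lambda}(1-x/\mu)$. By Steps 1 and 3, there is $c>0$ such that

$$|A(e,e)-1|\le n^{-c},\qquad\|r(A)\phi\|_\rho\le n^{-c}\|\phi\|_\rho\quad(\phi\in\mathcal V).$$

The entries of $A$ are nonnegative, and its row sums are $(k+1)(Bz^0)_e/\rho_e\le k+2$. Since each edge lies on $O(D)$ members of $\mathcal T$, the definition of $z^0$ gives $A(e,f)\le n^{o(1)}\rho_f$ for $f\ne e$. By Cauchy–Schwarz and $\sum_f\rho_f\le n^2\omega$,

$$\|(I-A)\phi\|_\infty\le n^{-c}\|\phi\|_\infty+n^2\|\phi\|_\rho,\qquad\|\phi\|_\rho\le n^2\|\phi\|_\infty.$$

Put $t=\lceil5/c\rceil$ and $R=(I-A)\,r(A)^t$. For $\phi\in\mathcal V$ and large $n$,

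$$\|R\phi\|_\infty\le\big(O(n^{-c})+n^{4-ct}\big)\|\phi\|_\infty\le\tfrac12\|\phi\|_\infty.$$

Since $r(0)=1$, we can write $R=I-A\,\tilde r(A)$ for a polynomial $\tilde r$ that depends only on $k$ and $t$. Thus $\tilde r(A)\sum_{j\ge0}R^j$ inverts $A$ on $\mathcal V$. Its operator norm for $\|\cdot\|_\infty$ is at most a constant $C_1(k,\varepsilon,\gamma)$.

Given $b$ as in part 2, the vector $(b_e/\rho_e)_e$ lies in $\mathcal V$ and has maximum norm at most 1. Let $\phi\in\mathcal V$ be its preimage under $A$, and set $\zeta_T=z_T^0\sum_{g\in T}\phi_g$. Then $B\zeta=b$ and $|\zeta|\le(k+1)C_1z^0$. This proves part 2.

If the pair is balanced, then $\rho-Bz^0$ is orthogonal to $\sigma$ by (2.1). Parts 1 and 2 give $\zeta$ with $B(z^0+\zeta)=\rho$ and $|\zeta|\le C_0n^{-c}z^0\le z^0$. This proves part 3. ∎

### 7.3 Proof of Theorem 2

Part 3 follows from Lemma 3, which gives $|F|=O(n^{-\varepsilon}m)$. Since $W$ has all moments, there is $\omega=n^{o(1)}$ with $\max_e|w_e|\le\omega$ w.h.p.

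Let $(y,\hat a)$ solve (4.2). Then $y$ is the projection of $w$ onto a polyhedral cone. Hence $\|y\|\le\|w\|$, and so $0\le\hat a\le\omega$.

If $\hat a=0$, then $y=0$ and $\langle w,x\rangle\le0$ for every feasible $x$. Take $x_e=k$ when $w_e>0$ and $e\notin F$, and $x_e=1$ otherwise. This vector is feasible, and $\langle w,x\rangle/m\to k\,\mathbb EW_+-\mathbb EW_-$ in probability. The limit is positive because $k\,\mathbb EW_+\ge k\,\mathbb EH=\mathbb EL>\mathbb EW_-$. So $\hat a>0$ w.h.p.

The KKT conditions for (4.2) give $h,\ell,\mu\ge0$ with

$$w-y=h-\ell+\sum_{T=(e,P),\ |P|<k}\mu_T(\mathbf 1_e-\mathbf 1_P),\qquad\sum_e\ell_e=k\sum_eh_e. \tag{7.5}$$

Here $h$ is supported where $y_e=k\hat a$, $\ell$ is supported where $y_e=\hat a$, and $\mu$ is supported on tight constraints. Thus $(h,\ell)$ is a balanced demand pair. Outside $F$, we have $y_e=\mathrm{clip}_{k,\hat a}(w_e)$, $h_e=(w_e-k\hat a)_+$ and $\ell_e=(\hat a-w_e)_+$.

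To bound $\rho$ on a cluster $Q$, restrict (7.5) to $Q$ and take the inner product with $y-\frac32\hat a\mathbf 1$. Each short constraint in $Q$ contributes $\frac32\hat a\mu_T(|P|-1)\ge0$. Therefore

$$\frac{\hat a}2\sum_{e\in Q}\rho_e\le k\hat a\sum_{e\in Q}|w_e-y_e|.$$

Since $|Q|=O(1)$, we get $\rho_e=O(\omega)$ on $F$, and hence on every edge.

The balance equation in (7.5) now gives $m|\Psi(\hat a)|=O(\omega|F|)$. By Lemma 1, $|\hat a-\alpha|=o(n^{-\gamma})$ with $\gamma=\frac12\min(\varepsilon,\frac14)$. So $(h,\ell)$ is close, with respect to $H_e=(w_e-k\alpha)_+$, $L_e=(\alpha-w_e)_+$ and a constant multiple of $\omega$. By Theorem 3, it has a routing.

Every member of $\mathcal T$ is tight at $y$. Substituting the routing into (7.5) and applying Lemma 2 gives $y=\Pi_G(w)$. Finally, w.h.p. some weights outside $F$ lie below $\hat a$ and some lie above $k\hat a$, so both bounds in part 1 are attained. ∎

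### 7.4 Proof of Part 2 of Theorem 1

Here $k=2$, $p=1$ and $D=n$. Let $h=(w-2\hat a)_+$ and $\ell=(\hat a-w)_+$. This pair is balanced because $\Psi(\hat a)=0$. The tail assumption gives $\mathbb E|W|^{3/2}<\infty$, so w.h.p. $|\hat a-\alpha|=O(n^{-1/4})$. By Lemma 2, we must decide whether the pair has a routing.

#### 7.4.1 A Weight Above the Threshold

Suppose that a routing exists. The weight of a triangle is at most the demand of each of its edges. Also, a triangle whose high edge meets $u$ has a low edge that meets $u$. So for every edge $uv$, with sums over $x\ne u,v$,

$$h_{uv}\le\sum_x\min(\ell_{ux},\ell_{vx}),\qquad h_{uv}-\ell_{uv}\le\sum_x(\ell_{ux}-h_{ux}),$$

$$\ell_{uv}\le\sum_x\big[\min(h_{ux},\ell_{vx})+\min(\ell_{ux},h_{vx})\big].$$

Replacing $\hat a$ by $\alpha$ changes these sums by $o(n)$ and makes them independent of $w_{uv}$. Divided by $n$, they then converge in probability to $\mathbb E\min(L,L')$, $\lambda-\eta=\eta$ and $\kappa_-$.

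The expected number of edges with $|w_{uv}|>n\min(\kappa_+,\kappa_-)$ is $O(1)$. By independence and a union bound, w.h.p. the three limits hold up to $o(1)$ at all such edges. A weight outside $(1+s)n[-\kappa_-,\kappa_+]$ then violates one of the inequalities.

#### 7.4.2 All Weights Below the Threshold

Fix $\delta\in(0,s/4)$, to be chosen small. Choose constants $M_H,M_L$ such that $H^\circ=\min(H,M_H)$ and $L^\circ=\min(L,M_L)$ have means $\eta^\circ=(1-\delta)\eta$ and $\lambda^\circ=(1-\delta)\lambda$. Let $h^\circ=\min(h,M_H)$, $\ell^\circ=\min(\ell,M_L)$ and $\rho^\circ=h^\circ+\ell^\circ$. Call $r_e=\rho_e-\rho_e^\circ$ the *excess* of $e$.

Truncation does not change $\mathcal T$ or $\sigma$. Theorem 3 applies to the truncated pair with $\varepsilon=1$ and $\gamma=1/5$. It supplies a vector $z^0$ and a constant $C_0$, and $C_0$ does not depend on $\delta$.

Call $e$ *giant* if $|w_e|>n^{4/5}$. The expected number of giant edges is $O(n^{2/5})$, and the expected number of adjacent pairs of them is $O(n^{-1/5})$. So w.h.p. they form a matching whose vertex set $V_0$ has size at most $\sqrt n$.

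We repeatedly use the following consequence of Hoeffding's inequality. For a fixed bounded function of $(w_{ux},w_{vx},w_{jx})$, its average over $x$ is w.h.p. within $o(1)$ of its mean, uniformly over distinct $u,v,j$. Our functions are Lipschitz in the level, so using $\hat a$ in place of $\alpha$ costs $o(1)$. So does omitting $x\in V_0$.

**Step 1. Route the excess of the edges that are not giant.** The mean excess at level $\alpha$ is $\frac32\delta\lambda$. By Bernstein's inequality for variables of size $O(n^{4/5})$, w.h.p. the total excess of the non-giant edges at every vertex is at most $2\delta\lambda n$.

Distribute each such $r_e$ over the triangles $T\in\mathcal T$ through $e$, in proportion to $\prod_{g\in T\setminus\{e\}}\min(\rho_g^\circ,1)$. By averaging, these products sum to at least $c_1n$. The constant $c_1>0$ can be taken independent of $\delta$, since $M_H$ and $M_L$ increase as $\delta$ decreases. An edge $g$ thus receives from the excess of other edges a load of at most $(4\delta\lambda/c_1)\rho_g^\circ$.

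**Step 2. Route the excess of the giant edges.** For a giant edge $uv$, we use the triangles $uvx$ with $x\notin V_0$.

*Case 1: $uv$ is high.* Give $uvx$ the weight $t\min(\ell^\circ_{ux},\ell^\circ_{vx})$.

*Case 2: $uv$ is low.* Give $uvx$ the weight $t[\min(h^\circ_{ux},\ell^\circ_{vx})+\min(\ell^\circ_{ux},h^\circ_{vx})]$.

Choose $t=t_{uv}$ so that these weights sum to $r_{uv}$. We have $r_{uv}\le(1-s)\kappa_+n$ in Case 1 and $r_{uv}\le(1-s)\kappa_-n+O(1)$ in Case 2. Since $H^\circ\to H$ and $L^\circ\to L$ in mean as $\delta\to0$, averaging gives $t\le1-s/2$ when $\delta$ is small enough.

On the edges between $V_0$ and its complement, subtract the loads of this step from $h^\circ,\ell^\circ$. Leave the other coordinates unchanged, and call the result $h',\ell'$. Then $\rho'=h'+\ell'\ge(s/2)\rho^\circ$. For $u\in V_0$, put

$$\eta_u=\frac1n\sum_{x\notin V_0}h'_{ux},\qquad\lambda_u=\frac1n\sum_{x\notin V_0}\ell'_{ux}.$$

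In Case 1, $\lambda_u-\eta_u=\eta^\circ-r_{uv}/n+o(1)$, and $r_{uv}/n\le(1-s)\eta$. In Case 2, the two sums have decreased by the same amount up to $o(1)$, so $\lambda_u-\eta_u=\eta^\circ+o(1)$. In both cases,

$$s\eta/2\le\lambda_u-\eta_u\le\lambda_u\le\lambda. \tag{7.6}$$

**Step 3. Route $\rho'$ approximately.** If $T\in\mathcal T$ has exactly one vertex $u$ in $V_0$, set

$$z_T^1=\frac{\beta_T}{n(\lambda^\circ)^2}\prod_{g\in T}\rho_g',\qquad\beta_T=\begin{cases}\lambda^\circ/\lambda_u&\text{if }u\text{ is an end of the high edge of }T,\\ 2\lambda^\circ(\lambda_u-\eta_u)/\lambda_u^2&\text{otherwise.}\end{cases}$$

For all other $T$, set $z_T^1=z_T^0$. By (7.6), $c_2z^0\le z^1\le C_2z^0$ for positive constants $c_2,C_2$ that do not depend on $\delta$.

An edge inside $V_0$ has the same load under $z^1$ and $z^0$. For an edge $g$ disjoint from $V_0$, the two loads differ by $O(|V_0|/n)\rho_g^\circ$. For an edge $uj$ with $u\in V_0$ and $j\notin V_0$, the triangles with third vertex in $V_0$ are negligible in the same way. The averages over $x\notin V_0$ of $\ell'_{ux}\ell^\circ_{xj}$, $h'_{ux}\ell^\circ_{xj}$ and $\ell'_{ux}h^\circ_{xj}$ are, up to $o(1)$,

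$$\lambda_u\lambda^\circ,\qquad\eta_u\lambda^\circ,\qquad\lambda_u\lambda^\circ/2.$$

Indeed, the first factor depends only on $w_{ux}$ and $w_{vx}$, where $uv$ is giant, and it is affine in $t\in[0,1]$. The second factor depends only on $w_{xj}$. So a high edge $uj$ has load $h'_{uj}(1+o(1))$, and a low edge $uj$ has load

$$\ell'_{uj}\Big(\frac{\eta_u}{\lambda_u}+\frac{\lambda_u-\eta_u}{\lambda_u}+o(1)\Big).$$

Together with part 1 of Theorem 3, this gives $|Bz^1-\rho'|\le o(1)\rho^\circ$.

**Step 4. Correct the error.** Let $\tilde z$ be the sum of the three weightings, and let $b=\rho-B\tilde z$. Then

$$\tilde z\ge c_2z^0,\qquad|b|\le(4\delta\lambda/c_1+o(1))\rho^\circ.$$

By balance and (2.1), $\langle\sigma,b\rangle=0$. Choose $\delta$ so small that $5C_0\delta\lambda/c_1\le c_2$. Part 2 of Theorem 3 gives $\zeta$ with $B\zeta=b$ and $|\zeta|\le c_2z^0$. Then $\tilde z+\zeta$ is a routing. ∎

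### 7.5 Proof of Part 1 of Theorem 1

If $t^2\Pr(|W|>t)\to0$, then $\max_e|w_e|/n\to0$ in probability, and part 2 applies.

Otherwise, put $M=\mathbb E|W|+\alpha+3$. Along a subsequence, $n^2\Pr(|W|>Mn)$ is bounded away from zero. So is the probability that some $|w_e|$ exceeds $Mn$. Condition on $uv$ being the first such edge in a fixed order. The other weights remain independent, and their absolute values are stochastically dominated by $|W|$.

By the law of large numbers and Lemma 1, with conditional probability $1-o(1)$ we have $\hat a>0$ and

$$\sum_{x\ne u,v}\rho_{ux}\le\sum_{x\ne u,v}(|w_{ux}|+\hat a)\le(M-1)n<\rho_{uv}.$$

Every triangle through $uv$ contains an edge $ux$, so no routing exists. By Lemma 2, $\Pi_{K_n}(w)\ne y$ with probability bounded away from zero along the subsequence. ∎

### 7.6 Proofs of the Corollaries

*Corollary 1.* The probability that all weights lie in $(1\pm s)n[-\kappa_-,\kappa_+]$ tends to the stated limit raised to the power $(1\pm s)^{-2}$. Apply part 2 of Theorem 1 and let $s\to0$. ∎

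*Corollary 2.* A path with more than $k$ edges has $x^*$-length greater than $k\hat a$, which gives the first claim.

Choose $\theta>0$ such that $W<\alpha-\theta$ and $W>k\alpha+\theta$ both have positive probability. There are $\Omega(m)$ edges $e\notin F$ with $w_e>k\alpha+\theta$. Apply part 1 of Lemma 4 to the normalized indicator of $W<\alpha-\theta$, and discard the paths counted in part 3 of Lemma 3. This shows that each such $e$ has $\Omega(D)$ tight constraints $(e,P)$ with $|P|=k$. There are $O(mD)$ constraints of this length in all, and $mD=\Theta(d^{k+1})$.

Finally, each such $e$ has $w_e>x_e^*$. So every optimal dual vector is positive on some tight constraint $(e,P)$, and $|P|=k$ because $e\notin F$. ∎

*Corollary 3.* Let $Y=\mathrm{clip}_{k,\alpha_k}(W)$. By Theorem 2, $\|x^*\|^2/m\to\mathbb EY^2$ in probability. Since $\|x^*\|\le\|w\|$, the convergence also holds in $L^1$, and therefore for the expectations conditional on $G$. Now $\mathbb E[Y(W-Y)]=k\alpha_k\eta-\alpha_k\lambda=0$. By Gaussian integration by parts, $\mathbb EY^2=\mathbb E[WY]=\Pr(\alpha_k<W<k\alpha_k)$. ∎

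*Corollary 4.* The KKT condition now asks for a routing of the balanced pair $h=(w-2\hat a)_+^{q-1}$, $\ell=(\hat a-w)_+^{q-1}$. The corresponding version of $\Psi$ is nondecreasing and is $O(n^{-1/4})$ at $\alpha$. Its slope near $\alpha$ is bounded below, because a constant fraction of the weights lie in a fixed compact interval below $\alpha$. So $|\hat a-\alpha|=O(n^{-1/4})$ w.h.p. Replacing $\hat a$ by $\alpha$ changes each demand by at most $n^{o(1)}|\hat a-\alpha|^{\min(1,q-1)}$. The pair is therefore close, and Theorem 3 applies. ∎
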